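# Long-Time Behaviour of Closed Macroscopic Laws in a Disordered Spin System: a Parity Effect

Claude

*Autonomous unpublished manuscript*

PACS: 75.10N, 05.20, 02.30

**Abstract.** We ask where the Coolen–Sherrington closure takes the linear spin model of Coolen and Franz when an arbitrary number $n+1$ of order parameters is retained. We derive the closed equations explicitly; a single function of two variables gives them for all $n$. At zero temperature the answer depends on the parity of $n$. Every even order stops at an energy above the ground state, and every odd order condenses onto the edge of the spectrum. For even $n$ and homogeneous initial conditions we solve the non-linear closed equations exactly. They describe a chain of $n+1$ spins without disorder, and reach the fraction $\cos[\pi/(n+2)]$ of the ground state energy. At positive temperature and at criticality, the spin norm relaxes either exponentially or as $(n+1)T/2t$. The true $t^{-1/2}$ law is obtained at no order.

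---

The instantaneous macroscopic observables of a disordered spin system obey an infinite hierarchy of equations. Coolen and Sherrington (CS) [1] close it by assuming that all microscopic states with the same values of the retained observables are equally probable. Coolen and Franz [2] tested this assumption on a solvable linear model, retaining the spin norm and the energy. They found good agreement at short times, but a wrong critical exponent and a spuriously stable line of fixed points. The usual remedy is to retain more observables, as was done for the Sherrington–Kirkpatrick (SK) model in [3] and for the Bethe lattice in [4].

In this letter we ask whether that remedy repairs the long-time behaviour. We know of no answer, even for the model of [2], beyond the lowest order treated there. We give the answer at every order, and find that an extra observable can create a new error. At zero temperature the two-parameter theory reaches the ground state energy. If one adds the mean square local field, the very quantity which that theory has to estimate, the flow from a homogeneous state stops at $1/\sqrt2$ of this energy. Adding the next observable restores the ground state, and the alternation continues at all orders.

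Our tools come from the theory of orthogonal polynomials. The entropy that appears below is known from large deviations of spectral measures [5]. Its relation to Bernstein–Szegő measures under moment constraints is treated in [6]. Prescribing recurrence coefficients is a known way to reconstruct spectra [7], and orthogonal polynomials are also used to close kinetic equations [8]. Our results are the four statements (I)–(IV).

---

The model consists of $N$ Langevin spins,
$$d\sigma_i=\Big[\sum_jJ_{ij}\sigma_j-\mu\sigma_i\Big]dt+\sqrt{2T}\,dB_i ,\qquad \mu\ge2 ,$$
with symmetric centred Gaussian couplings of variance $1/N$. Almost surely the extreme eigenvalues of $J$ tend to $\pm2$, and its eigenvalue distribution tends to $d\rho=(2\pi)^{-1}\sqrt{4-\lambda^2}\,d\lambda$ on $I=[-2,2]$. The critical point is $\mu=2$. The hierarchy involves the observables
$$m_k(\sigma)=N^{-1}\,\sigma\cdot J^k\sigma .$$
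The spin norm is $Q=m_0$ and the energy is $E=\frac12(\mu m_0-m_1)$. Adding $m_2$ amounts to adding the mean square local field. For $N\to\infty$, Itô's formula gives
$$\dot m_k=2m_{k+1}-2\mu m_k+2T\int\lambda^kd\rho .\tag{1}$$

The exact solution is given by the moments of the measure
$$\nu_t=e^{-2t(\mu-\lambda)}\nu_0+T\,\frac{1-e^{-2t(\mu-\lambda)}}{\mu-\lambda}\,\rho ,$$
where $\nu_0$ is the initial distribution of the norm over the modes. Homogeneous initial conditions mean $\nu_0=Q_0\rho$. For these, at $\mu=2$, one has $Q\propto t^{-3/2}$ asymptotically if $T=0$, and $T-Q\sim T/\sqrt{2\pi t}$ if $T>0$.

At $T=0$ the normalised vector $\sigma/\sqrt Q$ performs gradient descent in the spherical SK model [9]. Its energy is
$$e=-m_1/2Q ,$$
and from a homogeneous start it tends to the ground state value $-1$.

---

We now construct the closure of order $n\ge1$. It retains $m=(m_0,\dots,m_n)$ and replaces $m_{n+1}$ in (1) by its uniform average over the shell $\{|m_k(\sigma)-m_k|<\epsilon,\ k\le n\}$. We let $N\to\infty$ and then $\epsilon\to0$. The case $n=1$ is that of [2].

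Let $\mathcal C_n$ be the interior of the cone of moment vectors of positive measures on $I$. All initial states are taken in $\mathcal C_n$, which covers every $\nu_0$ with infinite support. For $P=\sum p_k\lambda^k$ write $\langle P,m\rangle=\sum p_km_k$, and define
$$S_n(m)=\inf_P\Big\{\langle P,m\rangle-\int\log P\,d\rho\Big\}.\tag{2}$$
The infimum is over non-zero polynomials of degree at most $n$ that are non-negative on $I$. By continuity, the strictly positive ones give the same value.

The function $S_n$ is upper semicontinuous. It equals $-\infty$ outside $\mathcal C_n$, where some admissible $P$ has $\langle P,m\rangle\le0$. For $m\in\mathcal C_n$ the bracket in (2) is strictly convex and coercive, locally uniformly in $m$. There is thus a unique minimiser $P$, which is continuous in $m$, and $dS_n=\langle P,dm\rangle$.

Varying $P$ shows that $\langle R,m\rangle\ge\int(R/P)\,d\rho$ for all admissible $R$, with equality for $R=P$. By Riesz's theorem, the difference of the two sides is represented by a positive measure, which must be carried by the zeros of $P$. Since $\rho/P$ has finite mass, the only possible zeros in $I$ are simple ones at $\pm2$. Hence $m$ is the moment vector of a measure
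$$\nu=\rho/P+q_+\delta_2+q_-\delta_{-2},\qquad P\nu=\rho .\tag{3}$$
Given $P$, the atoms are fixed by $m_0$ and $m_1$. Conversely, if a pair $(P,\nu)$ satisfies (3) and has moments $m$, then $P$ is the minimiser, by the inequality $\log z\le z-1$.

To identify the shell average, write volumes as $(2\pi)^{N/2}e^{Ns/2}$ and call $s$ the exponent.

For a lower bound, truncate $1/P$ and replace the atoms by narrow bumps. This gives a positive continuous $f$ such that the moments of $f\rho$ are within $\epsilon/2$ of $m$, and $\int\log f\,d\rho\ge-\int\log P\,d\rho-\epsilon$. A Gaussian vector with covariance $f(J)$ lies in the shell and satisfies $N^{-1}\sigma\cdot f(J)^{-1}\sigma\ge1-\epsilon$, with probability tending to one. Bounding its density on this event shows that the shell has exponent at least
$$1-\int\log P\,d\rho-2\epsilon=S_n(m)-2\epsilon .$$

For an upper bound, take $R>0$ on $I$ of degree at most $n+1$ and integrate $e^{-\sigma\cdot R(J)\sigma/2}$. This shows that a small neighbourhood of $(m,y)$ in the variables $m_0(\sigma),\dots,m_{n+1}(\sigma)$ has exponent at most $\langle R,(m,y)\rangle-\int\log R\,d\rho$, up to an error that vanishes with the size of the neighbourhood. If $y\ne\int\lambda^{n+1}d\nu$, then $S_{n+1}(m,y)<S_n(m)$. Indeed, equality would make $P$ the minimiser at order $n+1$, with the same measure (3).

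Since $m_{n+1}(\sigma)$ is bounded on the shell, a finite covering shows that it concentrates. For almost every realisation of the disorder, the closure is therefore
$$m_{n+1}=\int\lambda^{n+1}d\nu .\tag{4}$$

To evaluate (4) we use canonical moments [10]. Given $m_0,\dots,m_{k-1}$, the moment $m_k$ of a measure on $I$ ranges over an interval $[m_k^-,m_k^+]$. Put
$$x_0=1,\qquad x_k=(-1)^{k-1}\,\frac{2m_k-m_k^+-m_k^-}{m_k^+-m_k^-}.$$
Then $(Q,x_1,\dots,x_n)\in(0,\infty)\times(-1,1)^n$ are smooth coordinates on $\mathcal C_n$, and $e=-x_1$. In terms of Verblunsky coefficients, $x_k=(-1)^{k-1}\alpha_{k-1}$.

**(I)** *At every order the closure is $x_{n+1}=\Phi(x_{n-1},x_n)$, where*
$$\Phi(u,v)=\begin{cases}u\,\dfrac{1-|v|}{1+|v|},&(1+|u|)(1-|v|)\le1,\\[3mm] \operatorname{sgn}(u)\Big[1-\dfrac1{(1+|u|)(1-v^2)}\Big],&(1+|u|)(1-|v|)\ge1.\end{cases}\tag{5}$$
*The closed equations have a unique solution, which stays in $\mathcal C_n$ for all $t\ge0$.*

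The proof uses two classical facts about the Jacobi matrix of a measure, with diagonal entries $b_1,b_2,\dots$ and off-diagonal entries $a_1,a_2,\dots>0$.

The first is the set of Geronimus relations [11]. Let $w$ be one of $1$, $2-\lambda$, $2+\lambda$, $4-\lambda^2$, and let $d$ be its degree. Put $y_j=x_j$ in the first two cases and $y_j=-x_j$ in the last two. With $j=2k+d$, the measure $w\nu$ has
$$b_{k+1}=(1+y_j)y_{j+1}-(1-y_j)y_{j-1},\qquad a_{k+1}^2=(1+y_j)(1-y_{j+1}^2)(1-y_{j+2}).\tag{6}$$
For $j=0$ the undefined $y_{-1}$ has coefficient zero. It follows that
$$2\mp b_{k+1}=g_j^\pm+\frac{a_{k+1}^2}{g_{j+2}^\pm},\qquad\text{where}\quad g_j^\pm=(1\pm y_{j-1})(1-y_j).\tag{7}$$

The second is the Bernstein–Szegő theorem [12]. If $R$ is a polynomial that is positive on $I$, then $\rho/R$ has $b_{k+1}=0$ for $2k+1>\deg R$, and $a_{k+1}=1$ for $2k+2>\deg R$.

Let $w$ be the product of those factors $2\pm\lambda$ which divide $P$. Then $w\nu=\rho/(P/w)$, and the theorem applies with degree at most $n-d$. For $j\ge n$ and $j\equiv d$ (mod 2), equation (7) becomes $g^\pm_{j+2}=1/(2-g_j^\pm)$. An orbit of this map that starts above $1$ cannot remain positive and finite. Therefore
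$$(1+|y_{j-1}|)(1-y_j)\le1\qquad(j\ge n,\ j\equiv d).\tag{8}$$

If $n\equiv d$, then (8) with $j=n$ gives $y_n=|x_n|$ and the first inequality in (5). The vanishing of $b_{k+1}$ for $j=n$ gives the first formula.

If $n\not\equiv d$, then $a_{k+1}=1$ for $j=n-1$, that is,
$$(1+y_{n-1})(1-x_n^2)(1-y_{n+1})=1 .$$
Combined with (8) for $j=n+1$, this gives $(1+y_{n-1})(1-|x_n|)\ge1$. Hence $y_{n-1}=|x_{n-1}|$, and the second line of (5) follows.

The two formulas agree on their common boundary, so $\Phi$ is Lipschitz on $[-1,1]^2$. This gives local existence and uniqueness. Along the flow, (1) and (3) give
$$\dot Q\le2T,\qquad \dot S_n=-2\mu+2T\!\int P\,d\rho\ge-2\mu .$$
On bounded time intervals the solution thus stays in a compact subset of $\mathcal C_n$. This proves (I).

For $n=1$, formula (5) reproduces the three regions found with replicas in [2]. We record two consequences for later use. First, $|\Phi|\le\frac12$. Second, the case $n\not\equiv d$ requires $|x_n|\le\frac12$, so that
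$$x_n>\tfrac12\quad\Longrightarrow\quad w=1\ \ (n\text{ even}),\qquad w=2-\lambda\ \ (n\text{ odd}).\tag{9}$$

---

We first follow the closed flow at zero temperature, where the parity of $n$ decides the outcome.

**(II)** *Let $T=0$. For every initial state there is a finite time after which, exactly,*
$$Q(t)=\sum_{j=1}^{n+1}c_j\,e^{-2t(\mu-\xi_j)},\qquad c_j>0,\quad \xi_1>\dots>\xi_{n+1}.\tag{10}$$
*If $n$ is even, then $\xi_1<2$ and $e(\infty)=-\xi_1/2>-1$. If $n$ is odd, then $\xi_1=2$, so that $e(\infty)=-1$ and, at criticality, $Q(\infty)>0$.*

At $T=0$ the velocity of $m$ is the one produced by the deformation $\nu\to e^{2t(\lambda-\mu)}\nu$ of the measure (3). Under this deformation the canonical moments obey the Schur flow [13], and the Jacobi parameters of $w\nu$ obey the Toda equations [14]:
$$\dot x_k=2(1-x_k^2)(x_{k-1}-x_{k+1}),\tag{11}$$
$$\dot b_k=2(a_k^2-a_{k-1}^2),\qquad\dot a_k=a_k(b_{k+1}-b_k),\qquad a_0=0.\tag{12}$$
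Each of these equations therefore holds along the closed flow, provided the variable on its left is a function of $m_0,\dots,m_n$.

We begin by showing that $x_n\to1$. Induction on $k$ in (11) gives
$$\frac d{dt}\sum_{j=1}^kx_{j-1}x_j=2(1-x_k^2)(1-x_{k-1}x_{k+1})\ge0\qquad(1\le k\le n).$$
The sums are bounded, so every product $x_{k-1}x_k$ converges. The right-hand sides are integrable and uniformly continuous in time, so they tend to zero. Every limit point $x^*$ thus satisfies
$$|x_k^*|=1\quad\text{or}\quad x^*_{k-1}=x^*_{k+1}=\pm1\qquad(1\le k\le n).\tag{13}$$
In the second case $x_k^*=\pm\lim x_{k-1}x_k$. The limit set is therefore finite. Being connected, it is a single point.

If $|x_k^*|=1$, then $\operatorname{artanh}x_k$ diverges while its derivative tends to $2(x^*_{k-1}-x^*_{k+1})$. Together with (13) this gives
$$x_k^*\,(x^*_{k-1}-x^*_{k+1})\ge0\qquad(1\le k\le n).\tag{14}$$
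Suppose that $k$ is the first index with $x_k^*=-1$. Then $x^*_{k-1}=1$, by (13) at $k-1$ or because $x_0=1$. Now (14) forces $x^*_{k+1}=1$, then $x^*_{k+2}=-1$, and so on up to $|x^*_{n+1}|=1$. This contradicts $|\Phi|\le\frac12$.

Thus no $x_k^*$ equals $-1$, and (13) at $k=n$ gives $x_n^*=1$. Moreover, (13) and (14) now give $x^*_{k-1}\ge x^*_{k+1}$ for all $1\le k\le n$. In particular,
$$x_1^*\ge x_3^*\ge\dots\ge x_n^*=1\qquad\text{if $n$ is odd.}\tag{15}$$

Next write $n=2r+d$ with $d\in\{0,1\}$. From some time on, (9) applies, so that $w=(2-\lambda)^d$ and $w\nu$ has $b_{r+1}=0$. Let $L$ be the Jacobi matrix of size $2r+1$ with
$$\text{diagonal }(b_1,\dots,b_r,0,-b_r,\dots,-b_1),\qquad\text{off-diagonal }(a_1,\dots,a_r,a_r,\dots,a_1).\tag{16}$$
Substitution shows that $L$ solves the open Toda lattice, that is, (12) with $a_{2r+1}=0$. This is the familiar folding of a Toda lattice [15].

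By Moser's solution [14], the eigenvalues $\ell_j$ of $L$ are distinct and constant. The spectral measure of its first site is multiplied by $e^{2t\lambda}$ and renormalised. This measure has mean $b_1$, and $W=\int w\,d\nu$ obeys $\dot W=2(b_1-\mu)W$. Hence
$$W(t)=\sum_{j=1}^{2r+1}C_j\,e^{-2t(\mu-\ell_j)},\qquad C_j>0.\tag{17}$$

We claim that all $\ell_j<2$. This is clear for $r=0$. Otherwise let $K$ be the upper $r\times r$ block of $L$. Gaussian elimination in $2\mp K$ produces the pivots $p_{k+1}=2\mp b_{k+1}-G_k^\pm$, where $G_0^\pm=0$ and $G_k^\pm=a_k^2/p_k$. By (7) and induction, all pivots are positive and $G_k^\pm\le g^\pm_{2k+d}$. Thus
$$G_r^\pm=a_r^2\,[(2\mp K)^{-1}]_{rr}\le g_n^\pm,\qquad\text{with equality if }d=0.\tag{18}$$
Eliminating $2-L$ from both ends leaves the central pivot
$$2-G_r^+-G_r^-\ge2-g_n^+-g_n^-=2x_n>0 ,$$
which proves the claim.

For even $n$ we have $Q=W$, and (II) follows. For odd $n$ we have $\dot Q=-2(\mu-2)Q-2W$, so
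$$Q(t)=C_0e^{-2t(\mu-2)}+\sum_{j=1}^{n}\frac{C_j}{2-\ell_j}\,e^{-2t(\mu-\ell_j)} .$$
Positivity of $Q$ gives $C_0\ge0$. If $C_0$ vanished, $W/Q$ would have a positive limit. But $W/Q=2-2x_1\to0$ by (15). Hence $C_0>0$, which completes the proof of (II).

---

For homogeneous initial conditions and even $n$, the representation (10) holds from the start and can be computed.

**(III)** *Let $T=0$, let $n$ be even and let $\nu_0=Q_0\rho$. Then for all $t\ge0$ and $k\le n$,*
$$m_k(t)=\frac{2Q_0}{n+2}\sum_{j=1}^{n+1}\sin^2\theta_j\,(2\cos\theta_j)^k\,e^{-2t(\mu-2\cos\theta_j)},\qquad\theta_j=\frac{j\pi}{n+2}.\tag{19}$$
*In particular, $e(\infty)=-\cos[\pi/(n+2)]$.*

For $n=2$ this reads $e(t)=-\tanh(\sqrt2\,t)/\sqrt2$. In general, (19) is the exact dynamics of an open chain of $n+1$ spins with unit couplings, excited at one end.

Let $n=2r$, let $L_0$ be the coupling matrix of that chain, and let $\gamma$ be the spectral measure of its first site. The right-hand sides of (19) are the moments of $Q_0e^{2t(\lambda-\mu)}\gamma$. They satisfy (1) and have the correct initial values, so it remains to check (5).

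We consider this measure for all real $t$, and let $x_k,a_k,b_k$ refer to it. It has $n+1$ atoms in the interior of $I$, so $x_1,\dots,x_{n+1}$ lie in $(-1,1)$. Its Jacobi matrix solves the Toda lattice with initial value $L_0$, and by uniqueness it keeps the form (16). Thus $b_{r+1}=0$, which by (6) means
$$x_{n+1}=x_{n-1}\,\frac{1-x_n}{1+x_n}.\tag{20}$$

It suffices to prove that $g_n^\pm=(1\pm x_{n-1})(1-x_n)<1$ at all times. For then $x_n>0$, and (20) is the first line of (5). The reflection $\lambda\to-\lambda$ gives $g_n^-(t)=g_n^+(-t)$, so we need only consider $g=g_n^+$. From (6), (11) and (20),
$$\tfrac12\dot g=(1-x_n)(1-x_{n-1}^2)(x_{n-2}-x_n)-2x_{n-1}x_n\,g=(1-g)^2-(1-a_r^2).\tag{21}$$

We show below that $a_r\le1$ for all real $t$. Then $\dot g\le2(1-g)^2$, so $g$ stays below $1$ once it is below $1$. By (18), $g\le a_r^2/(2-2\cos\theta_1)$. Also, $2a_r^2$ is the derivative of the bounded function $\operatorname{tr}K$, so it is integrable over the real line. Therefore $\liminf_{t\to-\infty}g=0$, and $g<1$ throughout.

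To prove $a_r\le1$, put $s=2t$ and use $a_r^2=\tau_{r-1}\tau_{r+1}/\tau_r^2$. Here $\tau_k$ is the $k\times k$ Hankel determinant of $e^{s\lambda}\gamma$, which equals the leading $k\times k$ minor of $e^{sL_0}$. This minor is the return amplitude of $k$ free fermions placed on the first $k$ sites of the chain.

Write the fermion positions as $\kappa_i+k+1-i$. Then $\kappa$ is a Young diagram with at most $k$ rows and $n+1-k$ columns, and each hop adds or removes one box. Hence
$$\tau_k=Z(k,n+1-k),\qquad Z(k,l)=\langle\emptyset|e^{sH_{k,l}}|\emptyset\rangle ,$$
where $H_{k,l}$ is the adjacency matrix of the diagrams inside a $k\times l$ rectangle. These walks also appear in [16]. The function $Z$ is even in $s$, and transposition gives $Z(k,l)=Z(l,k)$. We need the inequality
$$Z(k,l+1)\,Z(k',l-1)\le Z(k,l)\,Z(k',l)\qquad(k\le k',\ l\ge1).\tag{22}$$
Its proof shifts one diagram before taking minima and maxima, a device used for Schur functions in [17].

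Take $s>0$ and an integer $M\ge s$. Put $\omega(0)=1$, $\omega(\pm1)=s/M$, and $\omega=0$ otherwise. Give an integer array $\kappa_i(p)$, with $1\le i\le k'$ and $0\le p\le M$, the weight
$$\Omega(\kappa)=\prod_{i}\prod_{p<M}\omega\big(\kappa_i(p+1)-\kappa_i(p)\big).$$
Let $\mathcal A(k,l)$ be the set of arrays that vanish at $p=0$ and $p=M$ and form, for each $p$, a diagram inside the $k\times l$ rectangle. The transfer matrix is $1+(s/M)H_{k,l}+O(M^{-2})$, so the total weight $\Omega(\mathcal A(k,l))$ tends to $Z(k,l)$ as $M\to\infty$.

Since $\omega$ is log-concave, $\Omega(\kappa)\Omega(\kappa')\le\Omega(\kappa\wedge\kappa')\,\Omega(\kappa\vee\kappa')$ for entrywise minima and maxima. The four functions theorem [18] extends this to finite sets:
$$\Omega(X)\,\Omega(X')\le\Omega(X\wedge X')\,\Omega(X\vee X').$$
Take $X=\mathcal A(k,l+1)$ and $X'=\mathcal A(k',l-1)+1$, where $1$ is added to every entry. Then $X\wedge X'\subset\mathcal A(k,l)$ and $X\vee X'\subset\mathcal A(k',l)+1$. The shift preserves weights, so (22) follows.

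Applying (22) twice, the second time after transposition, we obtain
$$\tau_{r-1}\tau_{r+1}=Z(r-1,r+2)\,Z(r+1,r)\le Z(r-1,r+1)\,Z(r+1,r+1)\le Z(r,r+1)^2=\tau_r^2 .$$
This proves (III).

---

We turn to positive temperature. Let $U_k(\lambda)$ be the orthonormal polynomials of $\rho$. They satisfy $\lambda U_k=U_{k-1}+U_{k+1}$ and $U_k(2)=k+1$, as well as
$$\int\frac{U_k\,d\rho}{\zeta+\zeta^{-1}-\lambda}=\zeta^{k+1}\qquad(0<\zeta\le1).\tag{23}$$

**(IV)** *Let $T>0$ and $n\ge1$. If $\mu=\zeta+\zeta^{-1}>2$ with $\zeta<1$, every solution tends to the true equilibrium. The linear relaxation rates are $2(\mu-\xi)$, where $\xi$ runs over the zeros of $U_{n+1}-2\zeta U_n+\zeta^2U_{n-1}$.*

*If $\mu=2$, every solution either converges exponentially, with $E(\infty)=T/2$ and $Q(\infty)\ge T$, or obeys*
$$T-Q(t)\sim\frac{(n+1)T}{2t},\qquad\frac T2-E(t)\sim\frac{(n+1)T}{8t^2}.\tag{24}$$
*Both (24) and $Q(\infty)>T$ occur on non-empty open sets of initial states.*

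By rescaling $m$ we may take $T=1$. Put $P_*=\mu-\lambda$. By (3), the closed equations read
$$\frac d{dt}\langle f,m\rangle=2\int f\,(P-P_*)\,d\nu\qquad(\deg f\le n).\tag{25}$$
The function $F=\langle P_*,m\rangle-S_n(m)$ is bounded below by (2), and $\dot F=-2\int(P-P_*)^2d\nu$. The Cauchy–Schwarz inequality gives
$$\Big(\int|P-P_*|\,d\rho\Big)^2\le\Big(\mu+\int|P-P_*|\,d\rho\Big)\int(P-P_*)^2d\nu .$$
Hence $P\to P_*$ along some sequence of times tending to infinity.

For $\mu>2$ there are no atoms when $P$ is near $P_*$, and $P$ is a smooth local coordinate. Linearising (25) gives $\delta\dot P=-2\Pi(P_*\delta P)$, where $\Pi$ is the projection onto degree at most $n$ in $L^2(\rho/P_*^2)$. The rates are therefore $2(\mu-\xi)>0$, with $\xi$ a zero of the orthogonal polynomial of degree $n+1$ for $\rho/P_*^2$. By [12] this is the polynomial stated. The fixed point is stable, so the whole trajectory converges. For $n=1$ the slowest rate is $\mu-2+\sqrt{\mu^2-4}$, in agreement with [2].

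Now let $\mu=2$. For $0\le k\le n$ define
$$\eta_k=1-\int U_k\,d\nu,\qquad Y_k=\int U_k\,(P_*\,d\nu-d\rho).$$
Then $\dot\eta_k=2Y_k$. For $k<n$ we also have $Y_k=\eta_{k-1}-2\eta_k+\eta_{k+1}$, with $\eta_{-1}=0$. Thus $\eta=\eta_n$ and $Y=(Y_0,\dots,Y_{n-1})$ are affine coordinates, and
$$\dot Y=-AY+\dot\eta\,\mathbf e,\qquad1-Q=\frac\eta{n+1}+O(|Y|),\qquad2E-1=Y_0 .\tag{26}$$
Here $\mathbf e$ is the last unit vector, and $A$ is the tridiagonal matrix with diagonal $4$ and off-diagonal $-2$. Let $\Gamma>0$ be its smallest eigenvalue. The half-line $Y=0$, $\eta\le0$ consists of the fixed points $\nu=\rho/P_*+q\delta_2$.

When $P$ is near $P_*$ we can write
$$P=(P_*+\epsilon)(1+R),\qquad\nu=\rho/P+q\delta_2,\qquad\epsilon,q\ge0,\quad\epsilon q=0 ,$$
with $\epsilon$ and $R$ small and $\deg R<n$. From (23) and the identity $P_*\nu=\rho/(1+R)-\epsilon\nu$ we obtain, uniformly in $q$,
$$\eta_k=(k+1)(\sqrt\epsilon-q)+O(\epsilon+\|R\|),\qquad Y_k=-\int U_kR\,d\rho-\epsilon+O(\epsilon^{3/2}+\|R\|^2).\tag{27}$$
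The second relation with $k<n$ gives $\|R\|=O(|Y|+\epsilon)$. For $k=n$ its integral vanishes, so $Y_n=-\epsilon+O(\epsilon^{3/2}+|Y|^2)$. With $\eta_+=\max(\eta,0)$, the first relation gives $\sqrt\epsilon=\eta_+/(n+1)+O(\eta_+^2+|Y|)$. Therefore
$$\dot\eta=-\beta\eta_+^2+O(\eta_+^3+\eta_+|Y|+|Y|^2),\qquad\beta=\frac2{(n+1)^2}.\tag{28}$$

This estimate holds uniformly whenever $\eta_++|Y|$ is small. Indeed, for $\eta\ge-1$ the polynomial $P$ is then near $P_*$ by continuity. At $\eta=-1$, (27) shows that $q>0$. Lowering $\eta$ further at fixed $Y$ only enlarges the atom and leaves $P$ unchanged.

In this region there is a constant $C$ such that
$$|\dot\eta|\le C(\eta_+^2+|Y|^2),\qquad\dot\eta\le-\tfrac\beta2\eta_+^2+C|Y|^2,\qquad\tfrac d{dt}|Y|\le-\Gamma|Y|+|\dot\eta| .$$
Put $V=\eta_++\beta|Y|/(4C)$. Whenever $V$ is small enough, we have at almost every time
$$\dot V\le-\frac\beta4\eta_+^2-\frac{\beta\Gamma}{8C}|Y| .\tag{29}$$
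By (27), $V\to0$ along the sequence of times found above. By (29), $V\to0$ along the whole trajectory. There are now two cases.

Suppose that $\eta\le|Y|$ at all late times. Then $|\dot\eta|\le2C|Y|^2$, so $Y$ decays exponentially and $\eta$ converges exponentially to a limit that is at most zero. This is the first alternative.

Otherwise $\eta>|Y|$ at some time when $V$ is already small. As long as $\eta\ge|Y|$ we have $|\dot\eta|\le2C\eta^2$, so $\eta$ stays positive, and
$$\frac d{dt}\frac{|Y|}\eta\le-\Gamma\frac{|Y|}\eta+O(\eta),\qquad\frac d{dt}\frac{|Y|}{\eta^2}\le-\frac\Gamma2\frac{|Y|}{\eta^2}+O(1).$$
The first inequality shows that $\eta>|Y|$ persists, and the second that $Y=O(\eta^2)$. Then (28) gives $\eta\sim1/(\beta t)$ and $\dot\eta\sim-1/(\beta t^2)$. Variation of constants in (26) gives
$$Y_0\sim(A^{-1}\mathbf e)_0\,\dot\eta=\frac{\dot\eta}{2(n+1)},$$
and (24) follows.

The second case includes all initial states with $\eta>|Y|$ and $V$ small. Finally, (29) implies $\int_0^\infty|\dot\eta|\,dt=O(V(0))$ when $V(0)$ is small. All initial states with $\eta<-1$ and small enough $Y$ therefore end with $\eta<0$, that is, with $Q(\infty)>T$. This proves (IV).

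---

We asked whether more order parameters repair the long-time behaviour of the CS closure. In this model no finite part of the hierarchy does so. For homogeneous initial conditions the comparison is as follows.

| | exact | $n$ even | $n$ odd |
|---|---|---|---|
| $T=0$: $e(\infty)$ | $-1$ | $-\cos\frac{\pi}{n+2}$ | $-1$ |
| $T=0$, $\mu=2$: $Q(t)$ | decays as $t^{-3/2}$ | decays exponentially | has a positive limit |
| $T>0$, $\mu=2$: $Q(\infty)-Q(t)$ | $\frac{T}{\sqrt{2\pi t}}$ | $\frac{(n+1)T}{2t}$, or exponentially small | $\frac{(n+1)T}{2t}$, or exponentially small |

We have not determined which alternative in the last row is selected by a given ratio $Q_0/T$. In the power-law case, raising the order increases the amplitude and leaves the exponent unchanged.

At zero temperature the even orders predict a threshold energy for the spherical SK model, although that model has no local minima above its ground state. A threshold found with an equipartition closure can thus be an artefact of the closure, and in this model it disappears at the next order.
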